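\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
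\newcommand{\ID}{\mathrm{ID}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{The Typical Degree of Formulas for Identifying Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identifying degree of a linear structural causal model is the smallest degree of polynomial equations that yield its parameters one after another. Hollering, Misra and Sturma introduced it to measure the cost of symbolic identification, and asked how it grows with the size and structure of the graph. We answer this question for graphs whose directed part has bounded degree and whose confounding pattern is random. Suppose that all but a few of the $n$ variables have $s\ge 2$ direct causes, and that a variable is unconfounded with $c\ge\log^2 n$ others on average. Then, with high probability, all effects are rationally identifiable, and the identifying degree is $\max\{1,n/c^{s/(s-1)}\}$ up to a factor $n^{o(1)}$. Thus polylogarithmically many assumptions per variable suffice for identification, whereas every method of bounded degree, including the half-trek and auxiliary cutset criteria, needs about $n^{1-1/s}$. For constant $c$ outside critical cases we prove a dichotomy: almost every identifiable equation is either solved by the half-trek criterion or needs degree of order $n$, and this order suffices.
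\end{abstract}

\section{Introduction}

Whether a causal effect can be computed from observational data depends on which variables are assumed to be free of latent confounding. In a linear structural causal model \citep{bollen,pearl}, these assumptions are recorded in a mixed graph $G=(V,D,B)$ on $n$ nodes. The observed variables satisfy
\[
X_v=\sum_{p\in\pa(v)}\lambda_{pv}X_p+\varepsilon_v,\qquad v\in V,
\]
where $\pa(v)$ is the set of parents of $v$ in the directed graph $(V,D)$, which we always take to be acyclic. Two errors may be correlated only if their nodes are joined by a bidirected edge in $B$. With $\Lambda=(\lambda_{pv})$ and $\Omega=\Var[\varepsilon]$, the covariance matrix of $X$ is
\begin{equation}\label{eq:cov}
\Sigma=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}.
\end{equation}
A direct effect $\lambda_{pv}$ is \emph{rationally identifiable} if it is a rational function of $\Sigma$. All information on the effects comes from the missing bidirected edges, which we call \emph{restrictions}.

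\begin{example}\label{ex:panel}
A quantity is recorded at $n$ times. Each value depends on the two preceding ones, with coefficients that change over time:
\[
X_t=\lambda_{t-1,t}X_{t-1}+\lambda_{t-2,t}X_{t-2}+\varepsilon_t .
\]
The errors may be correlated in any way, except that some pairs are known to be uncorrelated. How many such pairs are needed to identify the effects, and how complicated are the resulting formulas?
\end{example}

Identifiability can be decided with Gr\"obner bases \citep{garcia} and in polynomial space \citep{doerfler}. Complete polynomial-time algorithms are known for tree-shaped models, in which no node has two parents \citep{gupta,zander}. For general graphs one relies on sufficient conditions, such as the half-trek criterion \citep{foygel} and the instrumental and auxiliary cutset criteria \citep{kumor19,kumor20}. These build on the use of residuals from solved equations as instruments for further equations \citep{ht83}.

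\citet{hms} placed these criteria on a common scale. They defined the \emph{identifying degree} $\ID_G$ as the smallest $d$ such that all parameters can be found successively from equations of degree at most $d$, where each equation is linear in the new parameter and may involve the earlier ones. They gave a symbolic algorithm that succeeds when its input degree is at least $\ID_G$. They also showed that the three criteria above only certify graphs of bounded identifying degree if the number of parents is bounded. As the main open problem, they named the growth of $\ID_G$ with the size and structure of the graph.

We solve this problem for typical graphs. We fix a directed part of bounded degree and draw the bidirected edges independently at random. A short form of our main result, Theorem~\ref{thm:main}, is the following.

\begin{theorem}\label{thm:intro}
Fix $s\ge2$ and $\alpha\in(0,1)$. Let $(V,D)$ be a directed acyclic graph of bounded degree in which all but $O(1)$ nodes have at least $s$ parents and a constant fraction have exactly $s$. Omit each bidirected edge independently with probability $n^{\alpha-1}$. Then, with probability tending to one, $G$ is rationally identifiable and
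\[
\ID_G=\begin{cases} n^{\,1-\alpha s/(s-1)+o(1)} & \text{if } \alpha\le 1-1/s,\\[2pt] O(1) & \text{if } \alpha>1-1/s.\end{cases}
\]
\end{theorem}

So every growth exponent in $(0,1)$ is typical at some density of restrictions, and the exponent depends on the directed part only through $s$. The lower bound holds for every order of identification and every use of previously identified effects and error covariances. Our second result, Theorem~\ref{thm:sparse}, treats a bounded average number of restrictions per node and any distribution of the number of parents. There, formulas of degree $o(n)$ identify asymptotically no more than formulas of constant degree, while formulas of degree much larger than $n$ identify asymptotically everything that is identifiable.

\begin{example}
In Example~\ref{ex:panel} we have $s=2$. Suppose that each error is uncorrelated with about $c$ others, chosen at random. For $c=\log^2n$, all effects are identifiable and $\ID_G=n^{1-o(1)}$. For $c=n^{1/4}$, we get $\ID_G=n^{1/2+o(1)}$. Formulas of bounded degree require $c\ge n^{1/2-o(1)}$.
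\end{example}

For the upper bounds, a dimension count produces a polynomial constraint of small degree, and we show that effects are ratios of its partial derivatives. This adapts the classical recovery of a common root from the derivatives of a resultant \citep{gkz}. Stress matrices play a similar role in global rigidity \citep{ght}. For the lower bounds, we show that a chain of low-degree formulas cannot leave a set of nodes beyond which the Jacobian of the restrictions expands. Deducing degree bounds from expansion is an idea from proof complexity \citep{ar}, where trade-offs of a similar shape between density and degree are known for random constraint satisfaction problems \citep{kmow}. Our setting differs in two ways. The coefficients of the equations are variables that several equations may share, and the degree count starts afresh each time a parameter is identified.

Section~\ref{sec:setup} contains the definitions. Sections~\ref{sec:upper} and~\ref{sec:lower} give upper and lower bounds for a fixed graph, and Section~\ref{sec:random} applies them to random graphs. In Section~\ref{sec:comparison} we draw consequences for existing criteria and give a polynomial-time criterion that certifies the graphs they miss in Theorem~\ref{thm:intro}. All proofs are in the Appendix.

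\section{Rational Identifiability and Restrictions}\label{sec:setup}

Throughout, $\Delta\ge1$ bounds the number of directed edges incident to a node. We write $k_v=|\pa(v)|$, $k(U)=\sum_{v\in U}k_v$ and $\fa(v)=\pa(v)\cup\{v\}$. The restrictions form an undirected graph $H$ on $V$, and $H[U]$ is the set of restrictions with both endpoints in $U$.

Let $\lambda$ and $\omega$ be the indeterminates in $\Lambda$ and $\Omega$, let $\theta=\lambda\cup\omega$, and let $\sigma$ consist of the indeterminates $\sigma_{uv}=\sigma_{vu}$. The ideal $\cI\subseteq\R[\theta,\sigma]$ consists of the polynomials that vanish after the substitution~\eqref{eq:cov}. The next definition restates those of \citet[Section 2]{hms}.

\begin{definition}
An \emph{identifying polynomial} for $q\in\theta$ given $\theta_\id\subseteq\theta\setminus\{q\}$ is an element $qa-b\in\cI$ with $a,b\in\R[\theta_\id,\sigma]$ and $a\notin\cI$. Starting from the empty set, repeatedly add any parameter that has an identifying polynomial of total degree at most $d$ given those already added. Call the final set $\theta_d$. The \emph{identifying degree} $\ID_G$ is the least $d$ with $\theta_d=\theta$, and $\ID_G=\infty$ if there is none.
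\end{definition}

The union of all $\theta_d$ is the set of rationally identifiable parameters, and each of them has an identifying polynomial given $\emptyset$ \citep[Lemmas 2.6 and 2.7]{hms}. We put
\[
V_d=\{v\in V:\lambda_{pv}\in\theta_d\text{ for all }p\in\pa(v)\},\qquad V_\infty=\bigcup_d V_d .
\]
Every $V_d$ contains the \emph{sources}, that is, the nodes without parents.

Let $z_v$ be column $v$ of $I-\Lambda$. For $u,v\in V$, define
\[
f_{uv}=z_u^\top\Sigma z_v\in\R[\lambda,\sigma].
\]
This polynomial is a linear form in the covariances $\sigma_{ab}$ with $a\in\fa(u)$ and $b\in\fa(v)$. We call the set of these covariances the \emph{block} of $uv$. The effects and the covariances $\sigma_{ab}$ with $ab\notin H$ are the \emph{free variables}.

\begin{lemma}\label{lem:ideal}
The ideal $\cI$ is generated by the $f_{uv}$ with $uv\in H$ and the $\omega_{uv}-f_{uv}$ with $\omega_{uv}\in\omega$. The ideal $\cI_0=\cI\cap\R[\lambda,\sigma]$ is generated by the $f_{uv}$ with $uv\in H$. It contains no nonzero polynomial in the free variables.
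\end{lemma}

In particular, $V_d=V$ implies $\ID_G\le d$ for $d\ge3$. Moreover, $\F=\R(\theta)$ is the field of fractions of $\R[\lambda,\sigma]/\cI_0$.

\begin{definition}
A restriction $uv$ is \emph{isolated} if $\fa(u)\cap\fa(v)=\emptyset$ and its block is disjoint from the block of every other restriction. The \emph{cells} of $G$ are the classes of the finest partition of $\sigma$ in which the block of each restriction lies in one class.
\end{definition}

If $uv$ is isolated, then all variables in its block other than $\sigma_{uv}$ are free.

\section{Upper Bounds via Differentiated Constraints}\label{sec:upper}

We use two ways of identifying the effects into a node. The first is the usual instrumental variable step, a special case of the half-trek criterion.

\begin{lemma}\label{lem:iv}
Let $d\ge2\Delta+1$. If $k_v$ isolated restrictions join $v$ to nodes of $V_d$, then $v\in V_d$.
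\end{lemma}

The second needs no instruments. It applies when a set of unsolved nodes carries more restrictions than unknown effects.

\begin{theorem}\label{thm:upper}
Let $T\subseteq V\setminus V_d$, and let $F\subseteq H[V_d\cup T]$ be a set of isolated restrictions, each with an endpoint in $T$. Put $x=|F|-k(T)$ and $M=(\Delta+2)^2|F|$. If $x>0$, then
\[
d<M\cdot3^{M/x}.
\]
\end{theorem}

In other words, if a constant fraction of the restrictions in $F$ are in excess, then degree $O(|F|)$ suffices to solve a further node. The proof finds a polynomial $P\in\cI$ in the covariances and the known effects, and a restriction $uv$ with $v\in T$, such that on the model
\begin{equation}\label{eq:derivative}
\lambda_{pv}=-\frac{\partial P/\partial\sigma_{up}}{\partial P/\partial\sigma_{uv}}\qquad\text{for all }p\in\pa(v).
\end{equation}

\begin{example}
Two instruments $1,2$ for an edge $3\to4$ give the constraint $P=\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}$. With $u=1$, formula~\eqref{eq:derivative} becomes $\lambda_{34}=\sigma_{24}/\sigma_{23}$.

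Now take six outcomes, each with two sources of its own as parents. Let all pairs of the $18$ nodes be confounded, except for $13$ pairs of outcomes. The half-trek criterion cannot solve any outcome. However, any $j\le5$ outcomes span at most $2j$ restrictions, so every nonempty set $T$ of outcomes meets more than $2|T|$ restrictions. By Theorem~\ref{thm:upper}, all twelve effects are rationally identifiable.
\end{example}

\section{Lower Bounds via Expansion}\label{sec:lower}

Fix $A\subseteq V$ and regard the effects into $A$ as known. For $g\in\R[\lambda,\sigma]$, let $\nabla g$ be the vector of partial derivatives $\partial g/\partial\lambda_{pv}$ with $v\notin A$, viewed as a vector over $\F$. For $u\ne v$, the vector $\nabla f_{uv}$ has entry $-(\Sigma z_u)_p$ at $\lambda_{pv}$, entry $-(\Sigma z_v)_p$ at $\lambda_{pu}$, and zeros elsewhere.

\begin{definition}
A \emph{combination} is an expression $\sum_{e\in F}\beta_e\nabla f_e$, where $F$ is a nonempty set of restrictions, each with an endpoint outside $A$, and all $\beta_e\in\F$ are nonzero. Its \emph{weight} is its number of nonzero coordinates. For $0<\gamma\le1$, the set $A$ is an \emph{$(L,\gamma)$-barrier} if every combination with $|F|\le L$ has weight at least $1+\gamma|F|$.
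\end{definition}

\begin{theorem}\label{thm:lower}
Suppose that every cell has at most $C_0$ elements and that $A$ is an $(L,\gamma)$-barrier. There is a constant $C$, depending only on $\Delta$ and $C_0$, such that for $d\le\gamma L/C$ the set $\theta_d$ contains no effect $\lambda_{pv}$ with $v\notin A$.
\end{theorem}

To find barriers we need to bound the weight of a combination from below. Let $T$ be the set of endpoints of $F$ outside $A$, and choose $P_u\subseteq\pa(u)$ for each $u\in T$. Let $J$ be the matrix with rows $\nabla f_e$, $e\in F$, restricted to the columns $\lambda_{pu}$ with $u\in T$ and $p\in P_u$. Let $J_u$ be the submatrix formed by the restrictions at $u$ and the columns of $u$. We call $u$ \emph{regular} if every square submatrix of $J_u$ is nonsingular. We call $u$ \emph{generic} if the entries of $J_u$ are algebraically independent over the field generated by the other entries of $J$. Generic nodes are regular.

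\begin{lemma}\label{lem:rank}
If all nodes of $T$ are regular, then the weight of the combination is at least
\[
1-|F|+\sum_{u\text{ generic}}|P_u|+\frac12\sum_{u\text{ not generic}}|P_u| .
\]
\end{lemma}

The factor $1/2$ is exactly what we need. In our random graphs, a node can fail to be generic only if another endpoint of $F$ is close to it in the directed part. There are only $O(n)$ close pairs, so such nodes also count one half in the union bound over node sets.

\section{The Identifying Degree of Random Graphs}\label{sec:random}

\begin{assumption}\label{ass:model}
For each $n$, the directed part $(V,D)$ is a given acyclic graph on $n$ nodes, and $\Delta$ does not depend on $n$. Each pair of distinct nodes is a restriction independently with probability $\rho=c/n$, and is joined by a bidirected edge otherwise. Here $c$ may depend on $n$, and $\rho$ is bounded away from $1$.
\end{assumption}

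An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

\subsection{The Growth Law}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:model} holds with $c\ge\log^2n$. Fix an integer $s\ge2$ and put
\[
m=n\,c^{-s/(s-1)} .
\]
\begin{itemize}
\item[(i)] If all but $O(1+m/\log^2n)$ nodes have at least $s$ parents, then w.h.p.\ $\ID_G\ge m/\log^2n$.
\item[(ii)] If at least a constant fraction of the nodes have at most $s$ parents, then w.h.p.\ $G$ is rationally identifiable and
\[
\ID_G\le\max\{1,m\}\cdot\eu^{C\sqrt{\log c}}\,\log^2n
\]
for a constant $C$. If also $c\ge n^{1-1/s+\epsilon}$ for a fixed $\epsilon>0$, then w.h.p.\ $\ID_G=O(1)$.
\item[(iii)] If the first hypothesis of (ii) holds and there are at least $\max\{1,m\}\log^3n$ sources, then w.h.p.\ $\ID_G\le2\Delta+1$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:intro} is the case $c=n^\alpha$.

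\begin{remark}
The lower bound is not caused by a few difficult effects. If $m\ge\log^2n$, the proof shows that formulas of degree at most $m/\log^2n$ identify effects into only $o(m)$ nodes.

The number $m$ is the order of the critical seed size in bootstrap percolation with threshold $s$ \citep{jltv}. Parts (i) and (iii) therefore say that the identifying degree is roughly the number of sources that Lemma~\ref{lem:iv} would need to solve the whole graph. With $m/\log^2n$ sources the degree is still at least $m/\log^2n$, and with $m\log^3n$ sources it is constant.
\end{remark}

\subsection{Boundedly Many Restrictions per Node}

For constant $c$, a positive fraction of the nodes lie in no restriction. We then ask which fraction of the nodes can be solved with a given degree. Suppose that the empirical distribution of $(k_v)_{v\in V}$ converges to that of a random variable $K$. With a Poisson variable independent of $K$, define for $y\in[0,1]$
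\[
\varphi(y)=\Prob\big(\Po(cy)\ge K\big),\qquad \Psi_c(y)=\E\big(\Po(cy)-K\big)_+-\frac{cy^2}{2}.
\]
Then $\Psi_c'(y)=c(\varphi(y)-y)$. Let $y_-$ be the smallest fixed point of $\varphi$.

\begin{theorem}\label{thm:sparse}
Suppose that Assumption~\ref{ass:model} holds with constant $c>0$.
\begin{itemize}
\item[(i)] If $\varphi'(y_-)<1$ and $2\Delta+1\le d=o(n)$, then $|V_d|/n\to y_-$ in probability.
\item[(ii)] If $\Psi_c$ has a unique maximizer $y_+$ and $d/n\to\infty$, then $|V_d|/n$ and $|V_\infty|/n$ both converge to $y_+$ in probability.
\end{itemize}
\end{theorem}

Thus a fraction $y_-$ of the nodes is solved with constant degree, and a further fraction $y_+-y_-$ needs degree of order exactly $n$. No other order of growth occurs for a positive fraction of the nodes.

\begin{example}
In Example~\ref{ex:panel} we have $K=2$, so $y_-=0$ for every $c$. For $c=4$, we find $y_+\approx0.856$. About $86\%$ of the equations are identifiable, and almost none of them has a formula of sublinear degree.
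\end{example}

\section{Comparison to Existing Sufficient Criteria}\label{sec:comparison}

\citet[Propositions 7.2--7.4]{hms} proved that $\ID_G\le\Delta^4+2\Delta^3+\Delta^2$ whenever $G$ is certified by the half-trek, instrumental cutset or auxiliary cutset criterion. Theorem~\ref{thm:main} therefore has the following consequence.

\begin{corollary}
Suppose that the directed part satisfies the hypotheses of Theorem~\ref{thm:main}(i) and (ii), and that $\log^2n\le c\le n^{1-1/s-\epsilon}$ for a fixed $\epsilon>0$. Then w.h.p.\ $G$ is rationally identifiable, and none of these three criteria certifies it.
\end{corollary}

The same holds for any other method whose identifying polynomials have bounded degree. Nevertheless, these graphs can be certified quickly, because the hypothesis of Theorem~\ref{thm:upper} can be checked without writing down a formula. The check is an assignment problem for restrictions, of the kind that \citet{hnt87} used as a necessary condition for identification.

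\begin{proposition}\label{prop:criterion}
Let $A$ be the set of sources, and apply the following rules until neither is applicable.
\begin{itemize}
\item[(a)] Add to $A$ a node $v\notin A$ that is joined to $A$ by $k_v$ isolated restrictions.
\item[(b)] Add to $A$ an inclusion-minimal set $T\subseteq V\setminus A$ such that more than $k(T)$ isolated restrictions in $H[A\cup T]$ meet $T$.
\end{itemize}
For every acyclic mixed graph, this can be done in polynomial time and gives $A\subseteq V_\infty$. Under the first hypothesis of Theorem~\ref{thm:main}(ii), w.h.p.\ it gives $A=V$.
\end{proposition}

Our results also show when there is little to gain beyond the half-trek criterion. If $\Prob(K=0)>0$ and $\Prob(K=1)\ge\Prob(K=2)\ge\cdots$, then $\varphi$ is concave and $\varphi(0)>0$. Both parts of Theorem~\ref{thm:sparse} then apply, with $y_-=y_+$. So for every constant $c$, Lemma~\ref{lem:iv} alone solves all but a vanishing fraction of the identifiable equations.

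\section{Conclusion}

For random confounding, we have determined the growth exponent of the identifying degree in terms of the number of restrictions per node and the smallest common number of parents. Over a polynomially wide range of densities, almost all graphs are identifiable and almost none has formulas of bounded degree.

Several questions remain. The bounds in Theorem~\ref{thm:main} differ by logarithms and by a factor $\eu^{O(\sqrt{\log c})}$, and we do not know whether this factor is needed. Our proofs require a directed part of bounded degree, which excludes variables with many children. Finally, a lower bound on degree is not a lower bound on running time. It is open whether the effects in these graphs can be computed from $\Sigma$ in polynomial time by other means.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs of Sections~\ref{sec:setup}--\ref{sec:lower}}

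\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
The ideal $\cI$ is generated by the entries of $\Sigma-(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}$. Since $I-\Lambda$ is invertible over $\R[\lambda]$, it is also generated by the entries of $(I-\Lambda)^\top\Sigma(I-\Lambda)-\Omega$. Substituting $f_{uv}$ for $\omega_{uv}$ gives the generators of $\cI_0$.

Number the nodes in a topological order. Then $f_{uv}-\sigma_{uv}$ only involves covariances $\sigma_{ab}$ with $a+b<u+v$. So any values of the free variables extend to a zero of $\cI_0$, by solving for the $\sigma_{uv}$ with $uv\in H$ in order of increasing $u+v$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iv}]
Let $u_1v,\dots,u_{k_v}v$ be the restrictions. The equations $f_{u_iv}=0$ form a linear system for the effects into $v$, with matrix $((\Sigma z_{u_i})_p)_{i,p}$. All coefficients have degree at most two in $\sigma$ and the known effects. The determinant is a polynomial in the free variables, and at $\lambda=0$ it is the determinant of a matrix of distinct indeterminates. Hence it is not in $\cI$. Cramer's rule gives identifying polynomials of degree at most $2k_v+1$.
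\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $d\ge M3^{M/x}$. Let $\cX$ consist of the covariances in the blocks of $F$ and the effects into those endpoints of $F$ that lie in $V_d$. Then $N=|\cX|\le M$. For $P\in\R[\cX]$, let $\tilde P$ be obtained by replacing $\sigma_e$ with $\sigma_e-f_e$ for every $e\in F$. We have $P-\tilde P\in\cI$ and $\deg\tilde P\le3\deg P$. Since the restrictions are isolated, $\tilde P$ is a polynomial in a fixed set of $N-|F|+k(T)=N-x$ free variables. By Lemma~\ref{lem:ideal}, $P\in\cI$ if and only if $\tilde P=0$. Now
\[
\binom{d+N}{N}>\Big(\frac dN\Big)^{x}\binom{d+N-x}{N-x}\ge3^{N-x}\binom{d+N-x}{N-x}\ge\binom{3d+N-x}{N-x}.
\]
So the linear map $P\mapsto\tilde P$ has a nontrivial kernel on the polynomials of degree at most $d$.

Choose a nonzero $P\in\cI\cap\R[\cX]$ of least degree. It is not a polynomial in the free variables, so it involves $\sigma_{uv}$ for some $uv\in F$, say with $v\in T$. By minimality, $\partial P/\partial\sigma_{uv}\notin\cI$. Let $p\in\pa(v)$. The variable $\sigma_{up}$ has coefficient $\lambda_{pv}$ in $\sigma_{uv}-f_{uv}$, and it lies in the block of no other restriction. Differentiating the identity $\tilde P=0$ with respect to $\sigma_{up}$ gives
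\[
\lambda_{pv}\frac{\partial P}{\partial\sigma_{uv}}+\frac{\partial P}{\partial\sigma_{up}}\in\cI .
\]
This is an identifying polynomial of degree at most $d$. Hence $v\in V_d$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Grade $\R[\lambda,\sigma]$ by the degree in each cell, giving the effects degree zero. Every $f_e$ with $e\in H$ is homogeneous, and so is $\cI_0$. For an arbitrary pair $uv$, write $f_{uv}=\sum_Qf_{uv}^Q$, where $Q$ runs over the at most $(\Delta+1)^2$ cells that meet the block of $uv$ and $f_{uv}^Q$ is linear in $Q$. A given cell meets the blocks of at most $C_0(\Delta+1)^2$ pairs.

Put $\ell=2\Delta/\gamma$. Call $\omega_{uv}$ \emph{local} if $\nabla f_{uv}$ lies in the $\F$-span of at most $\ell$ vectors $\nabla f_e$ with $e\in H$. In that case each $\nabla f_{uv}^Q$ lies in the same span. Indeed, doubling the variables in $Q$ induces an automorphism of $\F$. It sends each $\nabla f_e$ to a multiple of itself, so it preserves the span, and it sends $\nabla f_{uv}$ to $\nabla f_{uv}+\nabla f_{uv}^Q$.

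We show by induction that every element of $\theta_d$ is an effect into $A$ or a local $\omega_{uv}$. Let $g=qa-b$ be an identifying polynomial of degree at most $d$, given a set $\theta_\id$ of such parameters. Replace every $\omega_{uv}$ by $f_{uv}$, so that $g\in\cI_0$ and $a\notin\cI_0$. If $q=\omega_{uv}$, let $\cQ_0$ be the set of cells that meet the block of $uv$. Otherwise let $\cQ_0=\emptyset$.

Use the grading by the cells outside $\cQ_0$, in which $q$ has degree zero. Choose a multidegree $\mu$ such that the component $a_\mu$ is not in $\cI_0$. Then $g_\mu=qa_\mu-b_\mu\in\cI_0$. Let $\cQ$ be the union of $\cQ_0$ and the support of $\mu$. Since $a$ has degree at most $d$ in $\sigma$, we have $|\cQ|\le d+(\Delta+1)^2$.

The polynomial $g_\mu$ involves only covariances from cells in $\cQ$. Setting all other covariances to zero shows that it lies in the ideal generated by the $f_e$ whose blocks lie in these cells. So $\nabla g_\mu$ is in the span of at most $C_0|\cQ|$ vectors $\nabla f_e$.

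Next, $a_\mu$ and $b_\mu$ are polynomials in the effects into $A$, the covariances, and the $f_{uv}^Q$ with $\omega_{uv}\in\theta_\id$ and $Q\in\cQ$. By the chain rule and locality, $\nabla a_\mu$ and $\nabla b_\mu$ lie in the span of at most $C_0(\Delta+1)^2\ell|\cQ|$ vectors $\nabla f_e$. Since
\[
a_\mu\nabla q=\nabla g_\mu-q\nabla a_\mu+\nabla b_\mu
\]
and $a_\mu\ne0$ in $\F$, the vector $\nabla q$ lies in the span of at most $Cd/\gamma\le L$ vectors $\nabla f_e$.

Restrictions inside $A$ have zero gradient. Hence $\nabla q$ is zero or is a combination with $|F|\le L$. If $q$ were an effect into a node outside $A$, this combination would have weight one, which is impossible. If $q=\omega_{uv}$, its weight is at most $2\Delta$. Then $|F|\le\ell$, and $q$ is local.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Delete from $J$ the columns in which the combination is nonzero. Call the result $J'$, and let $k'_u$ be the number of remaining columns of $u$. The vector $\beta=(\beta_e)$ lies in the left kernel of $J'$, so $|F|\ge1+\rank J'$. It therefore suffices to prove
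\begin{equation}\label{eq:rank}
\rank J'\ge\sum_{u\text{ generic}}k'_u+\frac12\sum_{u\text{ not generic}}k'_u .
\end{equation}
Since $\beta$ has no zero entry, the rows of $J'_u$ are dependent. By regularity, more than $k'_u$ restrictions of $F$ meet $u$.

Let $u$ be generic, and let $\mathcal N$ be the left kernel of the matrix formed by the columns of $J'$ that do not belong to $u$. Project $\mathcal N$ to the restrictions at $u$, and let the $r$ rows of a matrix $Y$ be a basis of the image. We may choose $Y$ over the field generated by the entries outside $J_u$. By genericity, $YJ'_u$ has rank $\min\{r,k'_u\}$. The projection of $\beta$ is nonzero and annihilates $J'_u$, so this rank is less than $r$. It therefore equals $k'_u$. This means that the columns of $u$ are independent modulo the span of all other columns. Consequently, $\rank J'$ is the first sum in~\eqref{eq:rank} plus the rank of the columns of the nongeneric nodes.

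Order the nongeneric nodes, and assign each restriction that meets one of them to its first nongeneric endpoint. Let $a_u$ be the number of restrictions assigned to $u$. Select $\min\{k'_u,a_u\}$ of these rows and as many columns of $u$. The selected submatrix is block triangular, and its diagonal blocks are nonsingular by regularity. So the rank in question is at least $\sum_u\min\{k'_u,a_u\}$. The reverse order gives numbers $a'_u$ with $a_u+a'_u\ge k'_u$. Averaging the two bounds proves~\eqref{eq:rank}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

In this section, distances are measured in the undirected graph underlying $(V,D)$, and $\ball(u,r)$ is the ball of radius $r$ around $u$. Constants $C$ and $\delta$ are positive and independent of $n$. We use the identity $m^{s-1}=1/(n\rho^s)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume $m\ge\log^2n$, so that $\rho\le n^{-1/s}$. Put $R=2s(2s+1)+3$. Let $Z$ be the set of nodes within distance $R$ of a node with fewer than $s$ parents. Then $|Z|=O(m/\log^2n)$. For $u\in U\subseteq V$, put $\pi_U(u)=1$ if $U\cap\ball(u,R)=\{u\}$, and $\pi_U(u)=1/2$ otherwise. Let $\pi(U)=\sum_{u\in U}\pi_U(u)$.

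\medskip\noindent\emph{Step 1: cells are bounded.}
Since $n^2\rho^{2s+1}\to0$, w.h.p.\ at most $2s$ restrictions join any two, possibly equal, balls of radius $R$. We assume this from now on. If the blocks of $uv$ and $u'v'$ meet, then, after possibly exchanging $u'$ and $v'$, we have $u'\in\ball(u,2)$ and $v'\in\ball(v,2)$. A cell containing the blocks of more than $2s$ restrictions would thus give $2s+1$ restrictions between two balls of radius $4s\le R$. So every cell has at most $2s(\Delta+1)^2$ elements.

\medskip\noindent\emph{Step 2: regular and generic nodes.}
Let $A\supseteq Z$. Consider a combination, let $V(F)$ be the set of endpoints of its restrictions, and put $T=V(F)\setminus A$. For each $u\in T$ choose a set $P_u$ of $s$ parents. We claim that every $u\in T$ is regular, and that $u$ is generic if $\pi_{V(F)}(u)=1$.

Let $W$ be a set of at most $s$ neighbors of $u$ in $F$, and let $W^+$ consist of $W$ and all its neighbors in $H$. By Step 1, at most $s(2s+1)$ nodes of $W^+$ lie in $\ball(u,R)$. Hence there is $r\in\{1,\dots,R-2\}$ such that no node of $W^+$ has distance $r+1$ or $r+2$ from $u$. Put $Y=W^+\cap\ball(u,r)$.

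Every node of $Y$ has at least $s$ parents, because $u\notin Z$. In a nonempty set $Y'\subseteq Y$, the topologically first node has no parent in $Y'$. So $\bigcup_{a\in Y'}\fa(a)$ has at least $|Y'|+s$ elements, and at least $|Y'|$ of them lie outside $P_u$. By Hall's theorem, the sets $\fa(a)\setminus P_u$, $a\in Y$, have distinct representatives. The minor of $I-\Lambda$ with these rows and with columns $Y$ is nonzero, since different terms of its expansion are different monomials.

It follows that any values on $P_u$ extend to a vector $\xi\in\F^V$, supported in $\ball(u,r+1)$, with $z_a^\top\xi=0$ for all $a\in Y$. The vector $\eta=(I-\Lambda)^\top\xi$ is supported in $\ball(u,r+2)$. By the choice of $r$, it vanishes on all of $W^+$. For $w\in W$, we may therefore define a derivation of $\F$ by
\[
\partial=\sum_{a\notin W^+}\eta_a\frac{\partial}{\partial\omega_{aw}} .
\]
In $\F$, the vector $\Sigma z_y$ equals $(I-\Lambda)^{-\top}$ times column $y$ of $\Omega$. Hence
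\begin{equation}\label{eq:derivation}
\partial(\Sigma z_w)=\xi,\qquad \partial(\Sigma z_y)=0\quad\text{for all }y\ne w\text{ with }\eta_y=0 .
\end{equation}
So for each entry $(\Sigma z_w)_p$ with $w\in W$ and $p\in P_u$, some derivation is $1$ on it and $0$ on the other such entries. These entries are thus algebraically independent, and $u$ is regular.

Now suppose that $\pi_{V(F)}(u)=1$, and take $W=\{w\}$. Then $\eta$ vanishes on $V(F)$, because $u\in W^+$ and all other nodes of $V(F)$ lie outside $\ball(u,R)$. Moreover, $\xi$ is supported in $\ball(u,R-1)$, so it vanishes on the parents of those other nodes. By~\eqref{eq:derivation}, for each entry of $J_u$ some derivation is $1$ on it and $0$ on all other entries of $J$. Hence $u$ is generic.

By Lemma~\ref{lem:rank}, the weight of the combination is at least
\begin{equation}\label{eq:weight}
1-|F|+s\sum_{u\in T}\pi_{V(F)}(u).
\end{equation}

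\medskip\noindent\emph{Step 3: small sets are sparse.}
Put $\gamma=1/\log n$. We claim that, for a small constant $\delta$, w.h.p.
\begin{equation}\label{eq:density}
|H[U]|\le(s-2\gamma)\,\pi(U)\qquad\text{whenever }|U|\le\delta m .
\end{equation}
Let $\pi(U)=j\le\delta m$, where $j\ge1$ and $2j$ is an integer. Then $|U|\le2j$, and $U$ has at most $j$ components in the graph that joins nodes at distance at most $R$. This graph has bounded degree. Choosing one root per component and then exploring the components shows that there are at most $(Cn/j)^j$ such sets.

We have $1/n\le j\rho\le\delta c^{-1/(s-1)}\le\delta$. So a given such set violates~\eqref{eq:density} with probability at most
\[
(2\eu j\rho)^{(s-2\gamma)j}\le\big(C(j\rho)^s\big)^j,
\]
where we used $n^{2\gamma}=\eu^2$. The union bound is at most $\sum_{j\le\delta m}\big(C(j/m)^{s-1}\big)^j$. For small $\delta$ this tends to zero, because $m\to\infty$.

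\medskip\noindent\emph{Step 4: a barrier.}
Let $A$ maximize $|H[U]|-(s-\gamma)\pi(U)$ over all $U\supseteq Z$ with $|U|\le\delta m$. Comparing with $U=Z$ and using~\eqref{eq:density} gives $\gamma\pi(A)\le s|Z|$. Thus $|A|=O(m/\log n)$.

Consider a combination with $|F|\le\delta m/4$, and put $T=V(F)\setminus A$. Then $|A\cup T|\le\delta m$ for large $n$. The numbers $\pi_U(u)$ do not increase when $U$ grows. So the choice of $A$ gives
\[
|F|\le|H[A\cup T]|-|H[A]|\le(s-\gamma)\big(\pi(A\cup T)-\pi(A)\big)\le(s-\gamma)\sum_{u\in T}\pi_{V(F)}(u).
\]
By~\eqref{eq:weight}, the weight is at least $1+\gamma|F|/s$. Hence $A$ is a $(\delta m/4,\gamma/s)$-barrier. By Theorem~\ref{thm:lower}, for $d\le m/\log^2n$ and large $n$, no effect into $V\setminus A$ lies in $\theta_d$. The set $V\setminus A$ is nonempty and contains no source, so $\ID_G\ge m/\log^2n$.
\end{proof}

For the upper bounds we use two results on subgraphs of random graphs. First, let a fixed graph have $t$ times as many edges as nodes, and let no subgraph have a larger ratio. Then the binomial random graph $\mathbb G(N,p)$ contains a copy of it w.h.p.\ if $pN^{1/t}\to\infty$ \citep{er}.

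Second, a multiset of subsets of a finite set $\mathcal Y$ is \emph{$\kappa$-spread} if each $S\subseteq\mathcal Y$ is contained in at most a fraction $\kappa^{-|S|}$ of its members. \citet[Theorem 1.6]{fknp} proved the following for an absolute constant $K_0$. If the members of a $\kappa$-spread multiset have size at most $\ell$, then a uniformly random subset of $\mathcal Y$ of size $K_0\kappa^{-1}|\mathcal Y|\log\ell$ contains a member with probability tending to one as $\ell\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Let $d\ge2\Delta+1$ and put $j_0=\max\{1,m\}\log^2n$.

\medskip\noindent\emph{Step 1: independent isolated restrictions.}
Greedily choose a set $V'$ of $n'\ge\delta n$ nodes that have at most $s$ parents each and pairwise distance at least $5$. If $u$ and $v$ have distance at least $5$, the event that $uv$ is an isolated restriction depends only on the pairs between $\ball(u,2)$ and $\ball(v,2)$. Its probability is at least $\rho'=\rho(1-\rho)^C\ge\delta\rho$.

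These events are independent for the pairs in $V'$. So the isolated restrictions inside $V'$ contain a random graph $\Gamma$ distributed as $\mathbb G(n',\rho')$. They are also independent for fixed $v\in V$ and $u\in V'\setminus\ball(v,4)$. Since $c\ge\log^2n$, w.h.p.\ every node is joined to $V'$ by at least $\Delta$ isolated restrictions. By Lemma~\ref{lem:iv}, $V'\subseteq V_d$ then implies $\ID_G\le d$.

\medskip\noindent\emph{Step 2: it suffices to solve $j_0$ nodes of $V'$.}
We claim that w.h.p., for every proper subset $U\subset V'$ of size $j\ge j_0$, some node of $V'\setminus U$ has at least $s$ neighbors in $U$ in the graph $\Gamma$. Split $U$ into $s$ nearly equal parts and ask for a neighbor in each. This shows that a given node fails with probability at most $\exp(-\delta\min\{(j\rho)^s,j\rho\})$, independently of the other nodes. For $j\le n'/2$, there are at most $n^j$ sets $U$, and
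\[
n\min\{(j\rho)^s,j\rho\}=j\min\{(j/m)^{s-1},c\}\ge j\log^2n .
\]
For $j>n'/2$ and $i=n'-j$, there are at most $n^i$ sets, and each fails with probability at most $\eu^{-\delta ic}$. The union bound proves the claim.

By Lemma~\ref{lem:iv}, $|V_d\cap V'|\ge j_0$ now implies $V'\subseteq V_d$. This proves (iii): if the greedy choice starts with the sources, then $V'$ contains at least $j_0$ of them.

\medskip\noindent\emph{Step 3: lifts are solved with linear degree.}
Let $h\ge2s+2$ be an integer and put $t=s+1/h$. Let $\Gamma_0$ be the $s$th power of a cycle on $h$ nodes, with one further edge added. It has $th$ edges. The power of the cycle is connected and $2s$-regular, so a proper subset of $i$ nodes spans at most $si$ edges of $\Gamma_0$.

A \emph{$j$-lift} of $\Gamma_0$ replaces each node by a class of $j$ nodes, and each edge by a perfect matching between the corresponding classes. It has $thj$ edges. A set $U$ with $x_a$ nodes in class $a$ spans at most
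\begin{equation}\label{eq:balanced}
\sum_{ab\in\Gamma_0}\min\{x_a,x_b\}=\sum_{i\ge1}\big|\Gamma_0[\{a:x_a\ge i\}]\big|\le t|U|
\end{equation}
edges of the lift.

Suppose that $\Gamma$ contains a $j$-lift. Let $T$ be the set of its nodes outside $V_d$, and let $F$ be the set of its edges that meet $T$. Applying~\eqref{eq:balanced} to the other nodes gives $|F|\ge t|T|$. Since $k(T)\le s|T|$, we get $|F|-k(T)\ge|F|/(sh+1)$. If $T\ne\emptyset$, Theorem~\ref{thm:upper} yields $d<\eu^{Ch}j$. So for $d\ge\eu^{Ch}j$, all nodes of the lift lie in $V_d$.

\medskip\noindent\emph{Step 4: lifts exist.}
Take $h=2s+2+\lceil\sqrt{\log c}\,\rceil$ and, with a large constant $C_1$,
\[
j=\Big\lceil\max\Big\{j_0,\ n\Big(\frac{C_1h\log n}{c}\Big)^{t/(t-1)}\Big\}\Big\rceil .
\]
Since $c\ge\log^2n$, we have $j=o(n/h)$. Fix $h$ disjoint parts of $V'$ of size $n''=\lfloor n'/h\rfloor$. Choose a lift at random, by taking a uniform $j$-subset of each part and uniform matchings.

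Let $S$ be an edge set contained in one of these lifts. By~\eqref{eq:balanced}, it has at least $|S|/t$ endpoints. A uniform perfect matching contains $i$ given edges with probability at most $(j-i)!/j!\le(\eu/j)^i$. So the random lift contains $S$ with probability at most $\kappa^{-|S|}$, where
\[
\kappa^{-1}=\frac{\eu}{j}\Big(\frac{j}{n''}\Big)^{1/t}\le\frac{Ch}{n}\Big(\frac nj\Big)^{(t-1)/t}\le\frac{C\rho}{C_1\log n}.
\]
Each lift has $\ell=thj\le tn$ edges, and $\ell\to\infty$. For large $C_1$ we get $\rho'\ge2K_0\kappa^{-1}\log\ell$. Hence $\Gamma$ contains a $j$-lift w.h.p., and Steps 1--3 give $\ID_G\le\eu^{Ch}j$.

Finally, $t/(t-1)\le2$ and $s/(s-1)-t/(t-1)\le1/h$. Therefore
\[
n\Big(\frac{C_1h\log n}{c}\Big)^{t/(t-1)}\le(C_1h\log n)^2\,m\,c^{1/h},\qquad c^{1/h}\le\eu^{\sqrt{\log c}} .
\]
This proves the first bound in (ii).

If $c\ge n^{1-1/s+\epsilon}$, then $j_0=\log^2n$. Take instead a constant $h$ with $1/t>1/s-\epsilon/2$, and split $V'$ into $\lceil\log^3n\rceil$ nearly equal parts. By the theorem of Erd\H{o}s and R\'enyi, each part contains a copy of $\Gamma_0$ with probability $1-o(1)$. So w.h.p.\ at least half of the parts do. By Step 3 with $j=1$, all these copies lie in $V_d$ for a constant $d$. Step 2 completes the proof.
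\end{proof}

\section{Proof of Theorem~\ref{thm:sparse}}

In this section, distances are measured in $H$, and $O_p$ and $o_p$ denote orders in probability. For fixed $L$, the number of cycles of length at most $L$ is $O_p(1)$, and the squared sizes of the balls of radius $L$ sum to $O_p(n)$. By the Cauchy--Schwarz inequality, only $o_p(n)$ nodes lie within distance $L$ of any set of $o_p(n)$ nodes. The cells are bounded w.h.p., by Step 1 of the proof of Theorem~\ref{thm:main}(i) with $s=2$.

Let $Z$ now be the set of endpoints of the restrictions that are not isolated. Then $\E|Z|=O(n\rho+n^2\rho^2)=O(1)$. Let $A\supseteq Z$, and take $P_u=\pa(u)$ in Lemma~\ref{lem:rank}. Each entry $-(\Sigma z_w)_p$ of $J$ is a polynomial in free variables. It contains the term $-\sigma_{pw}$, and this variable occurs in no other entry. So all nodes are generic, and every combination satisfies
\begin{equation}\label{eq:weight2}
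\text{weight}\ge1+k(T)-|F| ,
\end{equation}
where $T$ is its set of endpoints outside $A$. The \emph{surplus} of a set $U$ is $\sur(U)=|H[U]|-k(U)$.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(i)]
We use the exploration of \citet{st}; see also \citet{jltv}. A node $v$ becomes active once it has $k_v$ processed neighbors. Process the active nodes in order of activation, each time revealing only the pairs that join the processed node to inactive nodes. This can be realized with an independent Bernoulli$(\rho)$ sequence for each node. By the law of large numbers and monotonicity, the number of nodes $v$ with at least $k_v$ successes in the first $\lfloor yn\rfloor$ trials is $n\varphi(y)+o_p(n)$, uniformly in $y$.

The first $L$ generations thus contain a fraction $\varphi^{\circ L}(0)+o_p(1)$ of the nodes, and $\varphi^{\circ L}(0)\to y_-$ as $L\to\infty$. By Lemma~\ref{lem:iv}, those at distance more than $L$ from $Z$ lie in $V_d$. This proves $|V_d|/n\ge y_--o_p(1)$.

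For the upper bound we may assume $y_-<1$. Since $\varphi(y)<y$ just above $y_-$, the final active set $A_0$ has size $ny_-+o_p(n)$. For $v\notin A_0$, let $k'_v\ge1$ be $k_v$ minus the number of its neighbors in $A_0$. The number $n_1$ of nodes with $k'_v=1$ satisfies
\[
cn_1/n\to c\,\Prob\big(\Po(cy_-)=K-1\big)=\varphi'(y_-)<1 .
\]
The pairs inside $V\setminus A_0$ have not been revealed. Fix $c'>c$ such that $c'n_1/n$ is bounded away from $1$ from below w.h.p. Add independent edges inside $V\setminus A_0$ to obtain a graph $H^+$ on this set with edge probability $c'/n$.

We claim that, for a small constant $\delta$, w.h.p.\ no $T\subseteq V\setminus A_0$ with $|T|\le\delta n$ has $|H^+[T]|>k'(T)$. A minimal such set is connected and has more edges than nodes, and each of its nodes $v$ has degree at least $k'_v+1\ge2$ in it. Its $j\ge1$ nodes of degree at least three are therefore joined by at least $i=\lceil3j/2\rceil$ edge-disjoint paths, possibly closed, whose inner nodes have $k'_v=1$. The expected number of such paths with ends in a given $j$-set is at most $j^2\sum_{l\ge0}n_1^l(c'/n)^{l+1}\le Cj^2/n$. So the claim fails with probability at most
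\[
\sum_{1\le j\le\delta n}\binom nj\frac{(Cj^2/n)^i}{i!}\le\sum_{1\le j\le\delta n}\big(C\sqrt{j/n}\big)^j=o(1).
\]

Fix $0<\eta<\delta/2$ and $0<\gamma<\min\{1,(c'-c)\eta^2/8\}$. Then w.h.p.\ every $T\subseteq V\setminus A_0$ with $\eta n\le|T|\le\delta n$ satisfies
\begin{equation}\label{eq:deficit}
\sur(A_0\cup T)-\sur(A_0)=|H[T]|-k'(T)<-2\gamma n .
\end{equation}
Indeed, a violating set chosen as a function of $H$ would w.h.p.\ receive more than $2\gamma n$ additional edges in $H^+$, contrary to the claim.

Let $A$ maximize $\sur(U)+\gamma|U|$ over all $U\supseteq A_0\cup Z$ with $|U\setminus A_0|\le\delta n$. Comparison with $A_0\cup Z$ gives $\sur(A)\ge\sur(A_0)-\Delta|Z|-\gamma n$. By~\eqref{eq:deficit}, w.h.p.\ $|A\setminus A_0|<\eta n$. For a combination with $|F|\le\delta n/4$, the set $A\cup T$ is admissible, so $|F|\le k(T)-\gamma|T|$. By~\eqref{eq:weight2}, the weight is at least $1+\gamma|T|\ge1+\gamma|F|/\Delta$. Thus $A$ is a $(\delta n/4,\gamma/\Delta)$-barrier that contains all sources. Theorem~\ref{thm:lower} gives $V_d\subseteq A$ for $d=o(n)$. Letting $\eta\to0$ completes the proof.
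\end{proof}

The surplus is supermodular, so it has a unique largest maximizer. Adding an edge raises the maximum by one if both endpoints lie in this set, and leaves it unchanged otherwise. In either case the set remains a maximizer. So the largest maximizer only grows as edges are added.

The next lemma belongs to the known theory of orientability of random graphs \citep{csw,fr,llm}. We include a proof of the form we need, by the adaptive interpolation method of \citet{bm}.

\begin{lemma}\label{lem:surplus}
For constant $c$, we have $\max_U\sur(U)/n\to\psi(c):=\max_{y\in[0,1]}\Psi_c(y)$ in probability.
\end{lemma}

\begin{proof}
Take $\Po(tn/2)$ edges with independent uniform endpoints, and $\Po(hn)$ tokens on uniform nodes. Each token in $U$ adds one to the surplus of $U$. At $(t,h)=(c,0)$, this multigraph can be coupled with $H$ so that they differ in $O_p(1)$ edges.

Let $nS(t,h)$ be the maximal surplus and $nx(t,h)$ the size of the largest maximizer. Put $\bar S=\E S$ and $\mu=\E x$. These are smooth functions. The observations above also apply to tokens, so
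\[
\partial_t\bar S=\tfrac12\E x^2,\qquad\partial_h\bar S=\mu,\qquad\partial_h\mu\ge0 .
\]
For bounded $t$ and $h$, the Efron--Stein inequality gives $\Var S=O(1/n)$. Also $\bar S(0,h)\to\E(\Po(h)-K)_+$, uniformly for bounded $h$.

For $y\in[0,1]$, the derivative of $t\mapsto\bar S(t,(c-t)y)$ is $\E(x^2/2-xy)\ge-y^2/2$. Hence $\bar S(c,0)\ge\Psi_c(y)-o(1)$.

For the converse, we first bound the variance of $x$. Let $\eta=n^{-1/4}$. Counting new tokens in the old maximizer gives $S(t,h+\eta)-S(t,h)\ge\eta x(t,h)$, up to an error of $L^2$-norm $O(n^{-1/2})$. The left side has mean at most $\eta\mu(t,h+\eta)$ and variance $O(1/n)$. Thus
\[
\Var x\le2\,\E(x-\mu)_+\le2\big(\mu(t,h+\eta)-\mu(t,h)\big)+O(n^{-1/4}).
\]
Integrating gives $\int_0^{c+1}\Var x\,dh=O(n^{-1/4})$, uniformly for $t\le c$.

Now solve $h'(\tau)=\mu(c-\tau,h(\tau))$ with $h(0)=h_0$. Since $\partial_h\mu\ge0$, we have $\partial h(\tau)/\partial h_0\ge1$. Averaging over $h_0\in[0,n^{-1/8}]$ therefore yields a path along which $\int_0^c\Var x\,d\tau=o(1)$. On this path, the derivative of $\bar S(c-\tau,h(\tau))$ is $(\mu^2-\Var x)/2$. With $y=c^{-1}\int_0^c\mu\,d\tau$, Jensen's inequality gives
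\[
\bar S(c,0)\le\bar S(c,h_0)\le\bar S(0,h_0+cy)-\frac{cy^2}{2}+o(1)\le\psi(c)+o(1). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(ii)]
Since $\Psi_c'(0)\ge0\ge\Psi_c'(1)$, the maximizer $y_+$ is a fixed point of $\varphi$. As it is unique, the envelope theorem gives $\psi'(c)=y_+\varphi(y_+)-y_+^2/2=y_+^2/2$.

\medskip\noindent\emph{Upper bound for $V_\infty$.}
Let $A$ be the largest maximizer of the surplus among the supersets of $Z$. It contains all sources. Every combination has $|F|\le k(T)-1$, and hence weight at least two by~\eqref{eq:weight2}. If an effect into a node outside $A$ had an identifying polynomial given $\emptyset$, the gradient of that polynomial would be a combination of weight one. So $V_\infty\subseteq A$.

We have $\sur(A)\ge\max_U\sur(U)-\Delta|Z|$. Raising $c$ to $c+\epsilon$ adds $\epsilon|A|^2/(2n)+o_p(n)$ edges inside $A$. By Lemma~\ref{lem:surplus},
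\[
\frac\epsilon2\Big(\frac{|A|}{n}\Big)^2\le\psi(c+\epsilon)-\psi(c)+o_p(1).
\]
Letting $\epsilon\to0$ gives $|V_\infty|/n\le y_++o_p(1)$.

\medskip\noindent\emph{Lower bound for $V_d$.}
We may assume $y_+>0$. Fix $0<y<y_+$, and choose $\epsilon>0$ so small that $\psi(c-\epsilon)-\psi(c-2\epsilon)>\epsilon y^2/2$. Let $H^-\subseteq H$ have edge probability $(c-\epsilon)/n$, and let $U$ be the largest maximizer of the surplus in $H^-$.

Then $|U|>yn$ w.h.p. To see this, build $H^-$ from a graph with edge probability $(c-2\epsilon)/n$ by adding random edges one at a time. While the largest maximizer has at most $yn$ nodes, each edge raises the maximum with probability at most $y^2+o(1)$. So $|U|\le yn$ would limit the total increase to $\epsilon y^2n/2+o_p(n)$, contrary to Lemma~\ref{lem:surplus}.

It remains to show that $T=U\setminus V_d$ has size $o_p(n)$. Since $U$ is a maximizer, each $U'\subseteq U$ meets at least $k(U')$ edges of $H^-[U]$. By Hall's theorem, we can assign to each $v\in U$ exactly $k_v$ incident edges of $H^-[U]$, using no edge twice. Fix such an assignment as a function of $H^-$, and regard each edge assigned to $v$ as an arc pointing to $v$.

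Call an edge of $H[U]$ \emph{spare} if it meets $T$ and is not assigned to a node of $T$. Apply Theorem~\ref{thm:upper} to the set $F$ of isolated restrictions in $H[U]$ that meet $T$. Since $|F|=O_p(n)$ and $d/n\to\infty$, we get $(|F|-k(T))_+=o_p(n)$. So there are $o_p(n)$ spare edges.

By Lemma~\ref{lem:iv}, every node of $T\setminus Z$ has an incoming arc from $T$. Fix $L$, and let $R(u)$ be the set of nodes reachable from $u$ along at most $L$ arcs. Discard the $o_p(n)$ nodes that lie within distance $2L$ of $Z$, of a spare edge, or of a cycle of length at most $L$. From any remaining $v\in T$, walk backwards along $L$ arcs inside $T$. We reach a node $u\in T$ with $v\in R(u)$ and $|R(u)|>L$.

Every arc that leaves $T$ is spare, so $R(u)\subseteq T$. Then no edge of $H\setminus H^-$ joins $R(u)$ to $U$, since it would be spare as well. Given $H^-$, this last event has probability at most $\eu^{-\epsilon y|R(u)|/4}$ for each fixed $u$, provided that $|U|>yn$ and $H^-$ has maximum degree $o(n)$. The sets $R(u)$ are determined by $H^-$. So the conditional expectation of the number of remaining nodes of $T$ is at most
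\[
\sum_{u\in U:\,|R(u)|>L}|R(u)|\,\eu^{-\epsilon y|R(u)|/4}\le n\max_{j>L}j\,\eu^{-\epsilon yj/4}.
\]
Letting $L\to\infty$ gives $|T|=o_p(n)$. Hence $|V_d|/n\ge y-o_p(1)$ for every $y<y_+$.
\end{proof}

\section{Proofs of Section~\ref{sec:comparison}}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
By Hall's theorem, a set $W\subseteq V\setminus A$ contains a set that satisfies the inequality in (b) if and only if the following assignment is impossible: each isolated restriction in $H[A\cup W]$ that meets $W$ goes to an endpoint in $W$, and no node $v$ receives more than $k_v$. This is a bipartite matching problem. Deleting nodes from $W=V\setminus A$ as long as the assignment stays impossible produces a minimal set. So the procedure runs in polynomial time.

Choose $d$ so large that $V_d=V_\infty$ and that $d$ exceeds all bounds in Lemma~\ref{lem:iv} and Theorem~\ref{thm:upper}. Suppose that $A\subseteq V_\infty$. Rule (a) preserves this by Lemma~\ref{lem:iv}. Let $T$ be as in (b), and suppose that $T'=T\cap V_\infty$ is a proper subset of $T$. By minimality, at most $k(T')$ isolated restrictions in $H[A\cup T']$ meet $T'$. So more than $k(T\setminus T')$ isolated restrictions in $H[A\cup T]$ meet $T\setminus T'$. This contradicts Theorem~\ref{thm:upper}.

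The final set $A$ is closed under (a) and admits no set as in (b). By the count in Step 3 of the proof of Theorem~\ref{thm:main}(ii), it contains the nodes of every lift in $\Gamma$. Steps 1, 2 and 4 of that proof then give $A=V$ w.h.p.
\end{proof}

\end{document}
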